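\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\sech}{sech}

\title{Exact Matrix Completion with One Factor:\\
A Short Proof of the Strict Saddle Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matrix completion objective obtained by eliminating one factor through least squares. The main theorem of Bertsimas and Li states that this objective is strict saddle and has no spurious local minima. We show that the theorem is false as printed, because it does not require the unknown matrix to be incoherent. With this standard hypothesis added, we prove both conclusions on the whole original domain, with stronger strict saddle parameters and with constants that depend only on those in the assumptions. The proof has three lemmas, needs no formula for the Hessian, and uses no concentration results beyond the scalar inequalities of Chebyshev and Hoeffding.
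\end{abstract}

\section{Introduction}

Low-rank matrix completion asks for a matrix $A\in\R^{n\times m}$ of rank $k$, given a sample of its entries. If we fit a product $US^T$ to the sample, the best $U$ for a given $S$ solves a linear regression, and what remains is a non-convex function $c(S)$. The fastImpute algorithm of \citet{BL} minimizes this function. Its guarantees rest on their Theorem 3, which says that $c$ is strict saddle and that its local minima are global.

In this paper, we correct the statement of that theorem and give it a short proof. We begin with the related work on the two-factor and one-factor formulations.

\subsection*{Literature}

\subsubsection*{Two-Factor Formulations}
\citet{GLM} ruled out spurious local minima for positive semidefinite matrix completion, using a regularizer that makes stationary points incoherent. \citet{GJZ} simplified the argument and extended it to rectangular matrices. They test the gradient and the Hessian along one direction, which points to an aligned solution. \citet{CL} reduced the sampling requirement through a deterministic inequality involving the spectral norm of the centered sampling pattern. Near-optimal sampling rates are known for carefully initialized methods \citep{CLY}, whereas specially designed patterns can create spurious minima \citep{CG,YZLS}.

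Our Lemma~\ref{lem:segment} adapts Lemmas 6 and 7 of \citet{GJZ}, and the second estimate in our Lemma~\ref{lem:sample} is a weighted relative of the inequality of \citet{CL}. We prove both from scratch.

\subsubsection*{One-Factor Formulations}
Eliminating $U$ is the variable projection method of \citet{GP}. \citet{DKM} observed that the resulting function can be discontinuous. \citet{BRN} compared the sampled and the full regression for a fixed incoherent subspace, and our Appendix~\ref{app:sparse} builds on that idea. For a fully observed matrix, \citet{AS} described the landscape through principal angles, and we use their alignment of bases.

For the partially observed statement, the only argument we know is that of \citet{BL}. It has eleven lemmas. It expands the Hessian into four terms, compares each with a fully observed counterpart through matrix concentration, and constructs a rank-one direction of negative curvature.

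We control a single quantity instead: the difference between the sampled and the full regression coefficients. The obstacle is that $S$ may have a few very large rows, and there is no regularizer to prevent this. We show that such rows carry little residual wherever the gradient is small, so they can be left out of the regression.

\subsection*{Contributions and Structure}
The paper contains three results.
\begin{enumerate}
\item We prove the theorem of \citet{BL} for incoherent $A$, with no further restriction on $S$ (Theorem~\ref{theo:main} and Corollary~\ref{cor:main}).
\item We show that the theorem fails if incoherence is dropped for either the row space or the column space of $A$ (Proposition~\ref{prop:counter}). The printed statement therefore cannot be proved unchanged.
\item As a supplement, we show that if $S$ is also incoherent, the constant in the sampling requirement can be replaced by a logarithmic factor (Theorem~\ref{theo:sparse}).
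\end{enumerate}
Section~\ref{sec:form} defines the objective, Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:main} and~\ref{app:tech} contain the entire proof of Theorem~\ref{theo:main}. Appendices~\ref{app:counter} and~\ref{app:sparse} prove the other two results.

\section{Reformulation of Matrix Completion}\label{sec:form}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and treat the rows of a matrix as column vectors. In the \emph{row-sampling model}, row $i$ of $A$ is observed on a set $L_i$, where $L_1,\dots,L_n$ are independent uniform $l$-subsets of $\{1,\dots,m\}$. We assume $k<m$ and $k\le l\le\min(m,n)$, and put $r=l/m$. Let $W_i$ be the diagonal projection onto the coordinates in $L_i$, and let $\cP$ set the unobserved entries of an $n\times m$ matrix to zero.

Without side information or regularization, the objective of \citet{BL} is
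\[
c(S)=\frac{2}{nm}f(S),\qquad
f(S)=\frac12\min_{U\in\R^{n\times k}}\|\cP(A-US^T)\|^2,\qquad S\in\R^{m\times k}.
\]
On the open set where every $S^TW_iS$ is invertible, the minimizer $U$ is unique and $f$ is smooth. With $R=\cP(A-US^T)$, the normal equations and the chain rule give
\begin{equation}\label{eq:normal}
RS=0,\qquad \nabla f(S)=-R^TU .
\end{equation}
Moreover $f(ST)=f(S)$ for every invertible $T\in\R^{k\times k}$.

\section{Landscape Guarantees}\label{sec:results}

We first recall the strict saddle property of \citet{GHJY} and the two assumptions of \citet{BL}.

\begin{defi}
The function $c$ is $(\epsilon,\zeta,\eta)$-strict saddle on a set $\cD$ if each $S\in\cD$ has $\|\nabla c(S)\|\ge\epsilon$, or has $\lambda_{\min}(\nabla^2c(S))\le-\zeta$, or lies within distance $\eta$ of a local minimum of $c$.
\end{defi}

\begin{defi}
A matrix with $k$ columns is $(\alpha,l)$-submatrix full rank if any $l$ of its rows form a matrix whose $k$th singular value is at least $\alpha>0$.
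\end{defi}

\begin{assumption}\label{ass:A}
$A=U^*S^{*T}$ has rank $k$, where $\|S^*\|=1$ and both $U^*\in\R^{n\times k}$ and $S^*\in\R^{m\times k}$ are $(\alpha,l)$-submatrix full rank.
\end{assumption}

\begin{assumption}\label{ass:S}
$S$ ranges over the set $\cD$ of $(\alpha,l)$-submatrix full rank matrices with $\|S\|=1$.
\end{assumption}

As in the original argument, Assumption~\ref{ass:S} selects the points to be examined. Derivatives and local minima are those of $c$ on its open domain, so the boundary of $\cD$ creates no minima.

The missing hypothesis is the incoherence condition of \citet{CR}. A $k$-dimensional subspace of $\R^d$ is \emph{$\mu$-incoherent} if the rows of an orthonormal basis for it have squared norm at most $\mu k/d$.

\begin{assumption}\label{ass:mu}
The row space and the column space of $A$ are $\mu$-incoherent.
\end{assumption}

Let $\sigma$ be the $k$th singular value of $A$, and put $\lambda=r\sigma^2/(8nm)$.

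\begin{theo}\label{theo:main}
There is a constant $C=C(\alpha,\mu)$ with the following property. Let Assumptions~\ref{ass:A}--\ref{ass:mu} hold, and let $A$ be row-sampled at a rate $r>Ck/m$. Then, with probability at least $1-C/n-Cme^{-n/C}$, the function $c$ is $(\epsilon,\lambda,C\epsilon/\lambda)$-strict saddle on $\cD$ for every $\epsilon>0$, and every local minimum in $\cD$ is a global minimum with $US^T=A$.
\end{theo}

We prove this in Appendix~\ref{app:main}. The failure probability is $O(1/n)$ for each $m$, and it is so uniformly in $m$ once $n\ge2C\log m$. Averaging Assumption~\ref{ass:A} over $l$-subsets gives $(l/n)U^{*T}U^*\succeq\alpha^2I$ and $rS^{*T}S^*\succeq\alpha^2I$. Hence
\begin{equation}\label{eq:rate}
k\alpha^2\le r\le1,\qquad \lambda\ge\frac{\alpha^4}{8lm}.
\end{equation}
Taking $\epsilon\le\min(\lambda,\lambda^2/C^2)$ gives the conclusion in its original form.

\begin{cor}\label{cor:main}
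Under the hypotheses of Theorem~\ref{theo:main}, with probability $1-O(1/n)$, the function $c$ is $(\epsilon,\epsilon/k,\sqrt\epsilon)$-strict saddle on $\cD$ for all sufficiently small $\epsilon$, and all its local minima in $\cD$ are global.
\end{cor}

\subsection{Necessity of Incoherence}

Theorem 3 of \citet{BL} claims Corollary~\ref{cor:main} without Assumption~\ref{ass:mu}. Their proof does use incoherence: where it applies the matrix Chernoff bound, it takes the rows of a rescaled orthonormal basis for $S$ to have norm $O(1)$. Neither half of Assumption~\ref{ass:mu} can be omitted, even when $C$ may depend on $\alpha$.

\begin{prop}\label{prop:counter}
Let $k=1$. In each case below there are a fixed $\alpha>0$, pairs $(l,m)$ with $l$ arbitrarily large, and for each pair and all large $n$ a matrix $A$ satisfying Assumption~\ref{ass:A}, such that $c$ has a non-global local minimum in $\cD$ with the stated probability.
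\begin{enumerate}
\item[(a)] The row space of $A$ is $1$-incoherent, and the probability stays bounded away from $0$ as $n\to\infty$.
\item[(b)] The column space of $A$ is $1$-incoherent, and the probability tends to $1$ as $n\to\infty$.
\end{enumerate}
\end{prop}

\subsection{Discussion on the Sampling Rate}

Theorem~\ref{theo:main} treats $\alpha$ as a constant. The constants of the original proof also depend on $\alpha$, through its bound on $(S^TW_iS)^{-1}$. By \eqref{eq:rate}, however, a vanishing sampling rate forces $\alpha\to0$, and we do not know whether $C$ can be made independent of $\alpha$. If $S$ is incoherent, as the original proof tacitly supposes, the dependence is at most logarithmic.

\begin{theo}\label{theo:sparse}
Let Assumptions~\ref{ass:A}--\ref{ass:mu} hold and let $l\ge C_0\mu k\log(2/\alpha)$, where $C_0$ is a large absolute constant. With probability $1-O(1/n)$, the conclusions of Theorem~\ref{theo:main} hold with $C=4$ on the set of $S\in\cD$ whose column space is $\mu$-incoherent. The constant in $O(1/n)$ is polynomial in $m$, $\mu$ and $1/\alpha$.
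\end{theo}

\section{Conclusion}\label{sec:concl}

The fastImpute objective has the landscape described by \citet{BL} when the unknown matrix is incoherent, and it can have spurious local minima otherwise. The negative curvature is found along the straight line to an aligned solution. The only sampling effect that needs care is the error in the regression coefficients, and the gradient controls it.

\appendix

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

The plan has three steps. Lemma~\ref{lem:sample} collects all the randomness in one event, which does not involve $S$. Lemma~\ref{lem:segment} finds negative curvature up to a regression error, and Lemma~\ref{lem:error} bounds that error.

Let $\cA$ be the space of $n\times m$ matrices whose columns lie in the column space of $A$. It is closed under right multiplication.

\begin{lem}\label{lem:sample}
Let $\tau\ge1/(m-1)$. Except with probability $2mk^2e^{-r^2n/(200\mu k^3)}+\mu k^2/(n\tau^2)$, every $X\in\cA$ and every matrix $Y$ with rows $y_1,\dots,y_m$ satisfy
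\begin{align}
0.95\,r\|X\|^2\le\|\cP X\|^2&\le1.05\,r\|X\|^2,\label{eq:iso}\\
\|(\cP X-rX)Y\|^2&\le2\tau r(m-l)\max_j\|y_j\|^2\,\|X\|^2.\label{eq:mix}
\end{align}
\end{lem}

The proof is in Appendix~\ref{app:tech}. The rest of the argument is deterministic.

Fix $\hat S\in\cD$. By the singular value decomposition, there are orthonormal bases $S$ of the column space of $\hat S$ and $Q$ of the row space of $A$ such that $S^TQ=\Gamma=\diag(\gamma_1,\dots,\gamma_k)$ with $0\le\gamma_a\le1$. Write $\hat S=ST$. Since $\|T\|=1$, we have $\|T^{-1}x\|\ge\|x\|$ for all $x$, so $S$ is again $(\alpha,l)$-submatrix full rank. Let $U$ and $R$ be as in \eqref{eq:normal} at the point $S$, and define
\[
M=Q-S,\qquad Z=A-ASS^T,\qquad E=U-AS,\qquad g=\|\nabla f(S)\|\,\|M\|.
\]
If all entries were observed, the regression would have coefficients $AS$ and residual $Z\in\cA$. Thus $E$ is the error caused by sampling.

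We have $A-US^T=Z-ES^T$, so $\cP Z=R+\cP(ES^T)$. The last two terms are orthogonal because $RS=0$. Therefore
\begin{equation}\label{eq:pyth}
\|R\|^2=\|\cP Z\|^2-\|\cP(ES^T)\|^2,\qquad \alpha\|E\|\le\|\cP(ES^T)\|\le\|Z\|.
\end{equation}
Let $d_a\ge\sigma^2$ be the squared norm of column $a$ of $AQ$. The identities $Z=AQ(Q-S\Gamma)^T$, $AM=AQ(I-\Gamma)$ and $M^TM=2(I-\Gamma)$ give
\begin{equation}\label{eq:angles}
\|Z\|^2=\sum_ad_a(1-\gamma_a^2)\ge\frac{\sigma^2}{2}\|M\|^2,\qquad
\|AMM^T\|^2=2\sum_ad_a(1-\gamma_a)^3\le2\|Z\|^2 .
\end{equation}

\begin{lem}\label{lem:segment}
Assume \eqref{eq:iso}, and put $\Delta=\|\cP(ES^T)\|^2+\|\cP(EQ^T)\|^2$. Then
\[
\nabla^2f(S)[M,M]\le-\frac r2\|Z\|^2+4g+25\Delta .
\]
\end{lem}

\begin{proof}
Let $V=AQ-U=AM-E$ and $F=\cP(VM^T)$. Since $(U+V)(S+M)^T=A$,
\[
A-(U+tV)(S+tM)^T=(1-t)(A-US^T+tVM^T).
\]
Hence $2f(S+tM)\le(1-t)^2\|R+tF\|^2$ for all real $t$, with equality at $t=0$. At that point the first derivatives agree and the second derivatives are ordered. This gives $\ip{\nabla f(S)}{M}=\ip RF-\|R\|^2$ and
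\[
\nabla^2f(S)[M,M]\le\|F\|^2-4\ip RF+\|R\|^2\le\|F\|^2-3\|R\|^2+4g .
\]
By \eqref{eq:iso} and \eqref{eq:pyth}, $\|R\|^2\ge0.95\,r\|Z\|^2-\Delta$. By \eqref{eq:iso} and \eqref{eq:angles},
\[
\|F\|^2\le1.1\|\cP(AMM^T)\|^2+11\|\cP(EM^T)\|^2\le2.31\,r\|Z\|^2+22\Delta .
\]
The claim follows because $2.31-3\cdot0.95<-1/2$.
\end{proof}

\begin{lem}\label{lem:error}
There is $K=K(\alpha,\mu)\ge1$ with the following property. If $0<\theta\le\alpha^2/2$ and \eqref{eq:iso}, \eqref{eq:mix} hold with $\tau=\theta^2$, then $\|E\|^2\le K(\theta\|Z\|^2+g)$.
\end{lem}

\begin{proof}
Put $\rho^2=\theta\|Z\|^2+g$. The symbol $\lesssim$ hides factors depending only on $\alpha$ and $\mu$. By \eqref{eq:rate} and \eqref{eq:pyth}, we have $k\lesssim1$, $1/r\lesssim1$ and $\|A-US^T\|\lesssim\|Z\|$.

\emph{Step 1: remove the large rows.} Let $H$ index the $\lfloor\theta(m-l)\rfloor$ rows of $S$ of largest norm. Let $D$ be the diagonal projection onto $H$, and put $S_0=(I-D)S$. The rows of $S_0$ have squared norm at most $k/(|H|+1)$, so \eqref{eq:mix} gives
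\begin{equation}\label{eq:light}
\|(\cP X-rX)S_0\|^2\le2\theta k\|X\|^2\qquad(X\in\cA).
\end{equation}
Given a unit vector $x$, replace the indices of $L_i\cap H$ by equally many indices outside $L_i$, choosing those with the smallest values of $(Sx)_j^2$. These values sum to at most $\theta$, because $\|Sx\|=1$ and $|H|\le\theta(m-l)$. The sum over the resulting $l$-set is at least $\alpha^2$. Therefore
\begin{equation}\label{eq:gram}
S_0^TS_0\succeq S_0^TW_iS_0\succeq\tfrac12\alpha^2I\qquad\text{for all }i.
\end{equation}

\emph{Step 2: the residual on $H$ is small.} Take the inner product of $RD$ with the identity
\[
A-US^T=(A-US^T)QQ^T+UM^T(I-QQ^T).
\]
Using $R^TU=-\nabla f(S)$ for the last term, we obtain
\[
\|RD\|^2\le\|RD\|\,\|DQ\|\,\|A-US^T\|+g .
\]
Incoherence of the row space gives $\|DQ\|^2\le\theta\mu k$. Hence $\|RD\|\lesssim\rho$.

\emph{Step 3: compare with the full regression outside $H$.} Put $E_0=ZS_0(S_0^TS_0)^{-1}$ and $Z_0=Z-E_0S^T\in\cA$. Then $Z_0S_0=0$, and $\|Z_0\|\lesssim\|Z\|$ by \eqref{eq:gram}. Moreover,
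\begin{equation}\label{eq:compare}
\cP Z_0=R+\cP\big((E-E_0)S^T\big).
\end{equation}
Multiply \eqref{eq:compare} on the right by $S_0$. We have $RS_0=-RDS$, and in the last term row $i$ of $E-E_0$ gets multiplied by $S_0^TW_iS_0$. By \eqref{eq:gram}, \eqref{eq:light} and Step 2,
\[
\tfrac12\alpha^2\|E-E_0\|\le\|(\cP Z_0-rZ_0)S_0\|+\|RD\|\lesssim\rho .
\]
Next multiply \eqref{eq:compare} on the right by $D$. By \eqref{eq:iso},
\[
\|Z_0D\|\lesssim\|\cP(Z_0D)\|\le\|RD\|+\|E-E_0\|\lesssim\rho .
\]
Finally, $ZS=0$ and $Z_0S_0=0$ give $E_0=-Z_0S=-Z_0DS$. Thus $\|E_0\|\lesssim\rho$, and so $\|E\|\lesssim\rho$.
\end{proof}

We now combine the lemmas. Take $\theta=\alpha^2/(200K)$ and $C\ge\max(50K+4,\,1+\theta^{-2})$. Since $m\ge l>C$, Lemma~\ref{lem:sample} applies with $\tau=\theta^2$. By \eqref{eq:rate}, its failure probability is at most $Cme^{-n/C}+C/n$ when $C$ is large enough in terms of $\alpha$ and $\mu$.

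On the event of Lemma~\ref{lem:sample}, Lemma~\ref{lem:error} gives $25\Delta\le50\|E\|^2\le\frac r4\|Z\|^2+50Kg$. Lemma~\ref{lem:segment} then yields
\begin{equation}\label{eq:key}
\nabla^2f(S)[M,M]\le-\frac r4\|Z\|^2+Cg .
\end{equation}
To return to $\hat S$, differentiate $c(YT)=c(Y)$ at $Y=S$. This gives $\nabla c(S)=\nabla c(\hat S)T^T$ and $\nabla^2c(S)[M,M]=\nabla^2c(\hat S)[MT,MT]$. Since $\|T\|=1$, \eqref{eq:key} and \eqref{eq:angles} imply
\begin{equation}\label{eq:final}
\nabla^2c(\hat S)[MT,MT]\le-2\lambda\|M\|^2+C\|\nabla c(\hat S)\|\,\|M\| .
\end{equation}

Suppose that $\|\nabla c(\hat S)\|<\epsilon$. If $\|M\|>C\epsilon/\lambda$, the right side of \eqref{eq:final} is at most $-\lambda\|M\|^2\le-\lambda\|MT\|^2<0$, so $\lambda_{\min}(\nabla^2c(\hat S))\le-\lambda$. Otherwise $\|\hat S-QT\|\le\|M\|\le C\epsilon/\lambda$, and $QT$ is a global minimum of unit norm because $c(QT)=0$. This is the strict saddle property.

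At a local minimum the gradient vanishes and the Hessian is positive semidefinite, so \eqref{eq:final} forces $M=0$. Then $Z=0$, and $E=0$ by \eqref{eq:pyth}. Hence $US^T=A$ and $c(\hat S)=0$. \qed

\section{Proof of the Technical Lemma}\label{app:tech}

We prove Lemma~\ref{lem:sample}. Let $\phi_1,\dots,\phi_n$ be the rows of an orthonormal basis of the column space of $A$. Then
\[
\sum_i\phi_i\phi_i^T=I,\qquad\|\phi_i\|^2\le\frac{\mu k}{n},\qquad\sum_i\|\phi_i\|^4\le\frac{\mu k^2}{n}.
\]
Each $X\in\cA$ has rows $x_i=B\phi_i$ for some $B\in\R^{m\times k}$ with $\|B\|=\|X\|$. Let $b_j$ denote the rows of $B$, and let $w_i$ be the diagonal of $W_i-rI$.

For \eqref{eq:iso}, write $\|\cP X\|^2-r\|X\|^2=\sum_jb_j^TN_jb_j$ with $N_j=\sum_iw_{ij}\phi_i\phi_i^T$. Each entry of $N_j$ is a sum of independent centered terms whose squared ranges total at most $\mu k/n$. By Hoeffding's inequality, it exceeds $r/(20k)$ in absolute value with probability at most $2e^{-r^2n/(200\mu k^3)}$. If none of the $mk^2$ entries does so, then $\|N_j\|\le r/20$ for all $j$, and \eqref{eq:iso} follows.

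For \eqref{eq:mix}, note that $\|w_i\|^2=r(m-l)=:v$. We may assume $v>0$, since otherwise both sides vanish. The entries of $w_i$ are exchangeable and sum to zero, so $\Ex\,w_iw_i^T$ is $v/(m-1)$ times an orthogonal projection. Hence $\Xi=\sum_i\phi_i\phi_i^T\otimes w_iw_i^T$ satisfies
\[
\Ex\,\Xi\preceq\tau vI,\qquad \Ex\|\Xi-\Ex\,\Xi\|^2\le v^2\sum_i\|\phi_i\|^4\le\frac{v^2\mu k^2}{n}.
\]
By Chebyshev's inequality, $\Xi\preceq2\tau vI$ except with probability $\mu k^2/(n\tau^2)$. Evaluating this quadratic form at $B$ gives
\[
\sum_i\ip{w_i}{x_i}^2\le2\tau v\|X\|^2\qquad(X\in\cA).
\]
For each column $y$ of $Y$, apply this to $X\diag(y)\in\cA$. The left side becomes $\|(\cP X-rX)y\|^2$, and summing over the columns gives \eqref{eq:mix}. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

A subscript $L$ denotes restriction to the coordinates in $L$. For $A=px^T$ we have
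\[
nm\,c(s)=\sum_ip_i^2\,h_{L_i}(s),\qquad
h_L(s)=\min_{u\in\R}\|x_L-us_L\|^2=\|x_L\|^2-\frac{\ip{x_L}{s_L}^2}{\|s_L\|^2}.
\]

\subsection*{Part (a): Five Large Rows}
Let $x$ be the constant unit vector. Split the coordinates into five equal blocks $J_1,\dots,J_5$, indexed cyclically, and let $l=2m/5$. With probability $\binom ml^{-5}$, which does not depend on $n$, we have $L_i=J_i\cup J_{i+1}$ for $i=1,\dots,5$. We work on this event. If the entries of $s$ on $J_i$ have mean $a_i$ and variance $\nu_i$, then
\[
h_{L_i}(s)=\frac15\left(2-\frac{(a_i+a_{i+1})^2}{a_i^2+a_{i+1}^2+\nu_i+\nu_{i+1}}\right).
\]
When the variances vanish, this equals $\frac15\big(1-\operatorname{sign}(a_ia_{i+1})\sech t_i\big)$, where $t_i=\log|a_{i+1}/a_i|$ and $\sum_it_i=0$.

Let $s^0$ be the unit vector that is constant on the blocks, with values proportional to $(1,-e,e^2,e^{4/3},e^{2/3})$. It has $t=(1,1,-\frac23,-\frac23,-\frac23)$. The inflection points of $\sech$ are $\pm\log(1+\sqrt2)$, and $\frac23<\log(1+\sqrt2)<1$. So at $s^0$ each of the five terms has negative first derivative and positive second derivative in its own $t_i$.

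Choose weights $\omega_i\ge1$ that make the five weighted first derivatives equal. Then $t$ is a strict local minimum of $h=\sum_{i\le5}\omega_ih_{L_i}$ subject to $\sum_it_i=0$. Near $s^0$, a positive variance strictly increases $h$, because $a_i+a_{i+1}\ne0$. Thus $s^0$ is a strict local minimum of $h$ on the sphere, and $h(s^0)>0$.

Put $p_i=n\sqrt{\omega_i}$ for $i\le5$ and $p_i=1$ otherwise. Then $|(m/n)c-h|\le1/n$ uniformly. For large $n$, therefore, $c$ has a local minimum of positive value as close to $s^0$ as we wish, whereas $c(x)=0$. All entries of $x$ and $s^0$ have magnitude at least $e^{-2}/\sqrt m$. So Assumption~\ref{ass:A} holds, and this minimum lies in $\cD$, with $\alpha=1/20$.

\subsection*{Part (b): Two Large Columns}
Let $p$ be the all-ones vector and $x=(1,\frac1{10},b)$, where $b\in\R^{m-2}$ is the constant unit vector. We find a spurious minimum in two variables and then lift it.

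For $J\subseteq\{1,2\}$, let $\psi_J(s_1,s_2)=\min_u\big[r(1-u)^2+\sum_{j\in J}(x_j-us_j)^2\big]$. Explicitly,
\[
\psi_{\{j\}}=\frac{r(x_j-s_j)^2}{r+s_j^2},\qquad
\psi_{\{1,2\}}=\frac{r(x_1-s_1)^2+r(x_2-s_2)^2+(x_1s_2-x_2s_1)^2}{r+s_1^2+s_2^2}.
\]
Put $\Psi_r=r(1-r)(\psi_{\{1\}}+\psi_{\{2\}})+r^2\psi_{\{1,2\}}$ and $t_j=x_j/s_j$. As $r\to0$, uniformly on compact subsets of the quadrant $t_1>0>t_2$,
\[
\frac{\Psi_r}{r^2}\longrightarrow\Psi=(t_1-1)^2+(t_2-1)^2+\frac{(t_1-t_2)^2}{t_1^2+100t_2^2}.
\]
On this quadrant $\Psi>1$. Its lower limit is at least $2$ on both boundary rays and at infinity, while $\Psi=1.728$ at $t=(1,-\frac15)$. So the set $\mathcal K$ of points $(s_1,s_2)$ in the quadrant with $\Psi\le1.9$ is compact, and $\Psi=1.9$ on $\partial\mathcal K$. Fix a rational $r\in(0,1)$ so small that
\begin{equation}\label{eq:well}
0<\min_{\mathcal K}\Psi_r<\min_{\partial\mathcal K}\Psi_r .
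\end{equation}

Now let $m\to\infty$ with $l=rm$ an integer, and consider
\[
\mathcal B=\{(s_1,s_2,b+v):\ (s_1,s_2)\in\mathcal K,\ v\perp b,\ \|v\|\le\sqrt r/4\}.
\]
Every $l$-set has $\|b_L\|^2=r+O(1/m)$. For large $m$, it follows that $\|s_L\|\ge\sqrt r/2$ and $\|s\|=O(1)$ for all $s\in\mathcal B\cup\{x\}$. Hence there is an $\alpha$ independent of $m$ for which Assumption~\ref{ass:A} holds and every point of $\mathcal B$, once normalized, lies in $\cD$.

For a uniform $l$-set $L$, the variable $\ip{b_L}{v_L}$ has mean zero and variance $O(1/m)$. In the formula for $h_L$, replace this variable by $0$ and replace $\|b_L\|^2$ by $r$. The denominator stays bounded below, so the expectation changes by $o(1)$, uniformly on $\mathcal B$:
\[
\Ex\,h_L(s)=\Ex\min_u\Big[r(1-u)^2+u^2\|v_L\|^2+\sum_{j\in L\cap\{1,2\}}(x_j-us_j)^2\Big]+o(1).
\]
If $L$ misses $\{1,2\}$, the minimum equals $r\|v_L\|^2/(r+\|v_L\|^2)\ge\frac12\|v_L\|^2$. In the other cases we drop $u^2\|v_L\|^2$. This gives
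\[
\Ex\,h_L(s)\ge\Psi_r(s_1,s_2)+\tfrac12r(1-r)^2\|v\|^2-o(1),
\]
with equality up to $o(1)$ when $v=0$.

By \eqref{eq:well}, for large $m$ the minimum of $\Ex\,h_L$ over $\mathcal B$ is positive. It is also strictly smaller than the minimum over the boundary of $\mathcal B$ in the hyperplane $\ip{s}{(0,0,b)}=1$. Fix such an $m$. There are finitely many sets $L$, so by the law of large numbers $mc\to\Ex\,h_L$ uniformly on $\mathcal B$, in probability, as $n\to\infty$. With probability tending to $1$, the minimum of $c$ over $\mathcal B$ is therefore positive and attained in the relative interior. By scale invariance, the normalized minimizer is a local minimum of $c$ in $\cD$. It is not global, because $c(x)=0$. \qed

\section{Proof of Theorem~\ref{theo:sparse}}\label{app:sparse}

We keep the notation of Appendices~\ref{app:main} and~\ref{app:tech}, and apply Lemma~\ref{lem:sample} with $\tau=1/(m-1)$. It suffices to show that $\Delta\le r\|Z\|^2/100$. Lemma~\ref{lem:segment} then gives \eqref{eq:key} with $C=4$, and the proof ends as before.

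We use the following case of the matrix Chernoff bound \citep[Theorem 2.2]{Tropp}. If $Y\in\R^{m\times k}$ has orthonormal columns and rows of squared norm at most $\mu k/m$, then each of the events $\lambda_{\min}(Y^TW_iY)\le r/2$ and $\lambda_{\max}(Y^TW_iY)\ge2r$ has probability at most $ke^{-l/(8\mu k)}$.

By volume comparison, the set of all such $Y$ contains an $(\alpha/5)$-net $\mathcal N$ with at most $(1+10\sqrt k/\alpha)^{mk}$ points. Call row $i$ \emph{bad for} $Y\in\mathcal N$ if $\lambda_{\min}(Y^TW_iY)\le r/2$ or $\lambda_{\max}(Q^TW_iQ)\ge2r$. The second condition does not depend on the choice of basis $Q$. For large $C_0$, \eqref{eq:rate} gives
\[
\Ex\sum_{i\text{ bad}}\|\phi_i\|^2\le2k^2e^{-l/(8\mu k)}\le\frac{\alpha^4}{800}.
\]
By Hoeffding's inequality, this sum is at most $\alpha^4/400$ for every $Y\in\mathcal N$, except with probability $|\mathcal N|\exp\big(-2\alpha^8n/(800^2\mu k^2)\big)$. Since $\min(1,e^{a-bn})\le(a+1)/(bn)$ for $a\ge0$ and $b>0$, all the failure probabilities have the stated size.

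Given an incoherent $S$, choose $Y\in\mathcal N$ with $\|S-Y\|\le\alpha/5\le\sqrt r/5$. The rows of $E$ and $Z$ satisfy $(S^TW_iS)e_i=S^TW_iz_i$, and row $i$ contributes $\|W_iSe_i\|^2+\|W_iQe_i\|^2$ to $\Delta$.

If row $i$ is not bad for $Y$, then $S^TW_iS\succeq\frac r4I$ and $Q^TW_iQ\preceq2rI$. Its contribution is then at most $(36/r)\|S^TW_iz_i\|^2$. By \eqref{eq:mix} and $ZS=0$, these rows contribute in total at most
\[
\frac{36}{r}\|(\cP Z-rZ)S\|^2\le\frac{72\mu k}{l}\,r\|Z\|^2\le\frac{r}{200}\|Z\|^2 .
\]
A bad row contributes at most $2\|e_i\|^2\le2\alpha^{-2}\|z_i\|^2\le2\alpha^{-2}\|\phi_i\|^2\|Z\|^2$, because \eqref{eq:pyth} holds row by row. The bad rows thus contribute in total at most $\alpha^2\|Z\|^2/200\le r\|Z\|^2/200$. Adding the two totals gives $\Delta\le r\|Z\|^2/100$. \qed

\end{document}
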